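\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\H}{\mathbb{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Scalar Poincar\'e and Local Jumps Imply Wigner-Type Norm Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ be a bounded Hermitian $d\times d$ matrix valued function on the state space of a Markov jump process with a scalar Poincar\'e inequality, and let $\sigma^2$ be its matrix variance proxy. The matrix Poincar\'e inequality gives $\E\|F-\E F\|=O(\sigma\log d)$. We prove the bound $(1+\pi/2+o(1))\sigma$ when the jumps of $F$ are small, have small weak variance, and have their ranges in a fixed and not too large family of low dimensional subspaces. Neither independence nor linearity is assumed. In particular, a random graph on $d$ vertices with expected degrees at most $\Delta\gg\log^4 d$, whose Glauber dynamics has a bounded Poincar\'e constant, satisfies $\E\|A-\E A\|=O(\sqrt\Delta)$. For homogeneous completely log-concave measures, such as a random basis of any matroid on the edges, we prove the optimal bound $(2+o(1))\sqrt\Delta$ when $\Delta\gg\log^{12}d$.
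\end{abstract}

\section{Introduction}

For many distributions of dependent random variables, the spectral gap of a natural Markov chain is the main quantitative property that one knows how to prove. Let $(\Omega,\mu)$ be a probability space and let $Q(x,dy)$ be a finite kernel of jump rates. For a scalar, vector or matrix valued function $f$, put
$$\Gamma(f)(x):=\frac12\int_\Omega (f(y)-f(x))^*(f(y)-f(x))\,Q(x,dy).$$
The Poincar\'e inequality with constant $\alpha$ states that
\begin{equation}\label{eqn:poincare}
\var(f)\le\alpha\,\E\,\Gamma(f)\qquad\text{for all bounded measurable } f:\Omega\to\R .
\end{equation}
When $Q$ is reversible, this says that its spectral gap is at least $1/\alpha$.

Garg, Kathuria and Srivastava \cite{GKS} and Huang and Tropp \cite{HT21} showed that a scalar Poincar\'e inequality extends to matrix valued functions in the L\"owner order. Together with \cite{ABY}, this gives $\E\|F-\E F\|=O(\sigma\log d)$ for reversible $Q$, where $F$ takes values in the space $\H_d$ of Hermitian matrices and $\sigma^2=\alpha\sup\|\Gamma(F)\|$. Stronger hypotheses reduce $\log d$ to $\sqrt{\log d}$, and Ercan \cite{Ercan} recently achieved this for completely log-concave measures. A Wigner matrix, however, has norm about $2\sigma$. Bounds whose leading term carries no logarithm are known for Gaussian matrices \cite{BBvH,BKNPW}, for independent sums \cite{BvH}, and for certain dependent models which can be compared to Gaussian ones \cite{VWS,BDM}. For graphs there is also the Kahn--Szemer\'edi argument, which needs Bennett-type tails for linear statistics (see \cite{CGJ}). A spectral gap supplies neither a Gaussian comparison nor such tails.

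We show here that \eqref{eqn:poincare} by itself removes the logarithm from the leading term, provided each move of the chain changes the matrix locally. A \emph{jump} of $F$ is a matrix $F(y)-F(x)$. Hypotheses on jumps are required to hold for $\mu(dx)Q(x,dy)$-almost every pair, and hypotheses on $\Gamma$ for $\mu$-almost every $x$. We call $F$ \emph{$(n,r)$-local} if there are fixed subspaces $H_1,\dots,H_n\subset\C^d$ of dimension at most $r$ such that the range of every jump lies in one of them. Throughout, $d\ge2$, $n,r\ge1$, and $C$ denotes a universal constant whose value may change.

\begin{theorem}\label{thm:main}
Suppose \eqref{eqn:poincare} holds, with $Q$ not necessarily reversible. Let $F:\Omega\to\H_d$ be bounded, measurable and $(n,r)$-local. Let $\tau>0$ be such that every jump has norm at most $\tau$, and $\alpha\Gamma(u^*Fv)\le\tau^2$ for all unit vectors $u,v\in\C^d$. Let $t\ge\log d$ and $\sigma\ge0$ satisfy
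$$\P\big(\alpha\|\Gamma(F)\|>\sigma^2\big)\le e^{-Ct},$$
and put $\beta=\tau t(t+r+\log n)$. Then
\begin{equation}\label{eqn:main}
\|F-\E F\|\le\Big(1+\frac\pi2\Big)\sigma+C\big(\sqrt{\sigma\beta}+\beta\big)
\end{equation}
with probability at least $1-e^{-t}$, and the same bound holds for $\E\|F-\E F\|$.
\end{theorem}

The rates, the jumps and the subspace that a jump uses may all depend on the state in an arbitrary way. For example, let $A$ be the adjacency matrix of a random graph on $d$ vertices, and suppose \eqref{eqn:poincare} holds with $\alpha\ge1$ for a chain that toggles at most $k$ pairs of vertices in each move. Suppose that each pair is toggled at rate at most $1$, and that these rates sum to at most $\Delta$ at each vertex. By Cauchy--Schwarz we may take $\sigma^2=\alpha k\Delta/2$ and $\tau=k\sqrt\alpha$, with $r=2k$ and $n\le d^{2k}$. Hence
$$\E\|A-\E A\|\le C\sqrt\alpha\,\big(\sqrt{k\Delta}+k^2\log^2d\big).$$
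Thus the spectral gap of the sampler controls the spectrum of the sample.

The constant $1+\pi/2\approx2.571$ cannot be lowered below $2$, and the dependence on $r$ cannot be dropped. Indeed, take the tensor sum $F=\sum_{j\le m}I\otimes\cdots\otimes W_j\otimes\cdots\otimes I$ (compare \cite{BBvH}), where the $W_j$ are independent $N\times N$ symmetric sign matrices whose entries are resampled at rate $1$. Then $\alpha=1$, $\sigma^2=mN$, $\tau=2\sqrt m$ and $n\le mN^2$, while $\|F\|=(2\sqrt m+o(1))\sigma$ as $N\to\infty$. For $m=1$ one has $r=2$.

Our main applications concern a random set $S\subset[n]$ satisfying
\begin{equation}\label{eqn:deletion}
\var(f(S))\le\alpha\,\E\sum_{i\in S}\big(f(S)-f(S\setminus i)\big)^2\qquad\text{for all }f:2^{[n]}\to\R .
\end{equation}
A conditional variance is at most the mean square distance to any constant. So \eqref{eqn:deletion} follows from the Poincar\'e inequality $\var(f)\le\alpha\sum_i\E\,\var(f\mid S\setminus i)$ for Glauber dynamics. This covers Ising models with interaction matrix $0\preceq J\prec I$ and any external field, with $\alpha=1/(1-\|J\|)$ \cite{EKZ}. For the same reason, \eqref{eqn:deletion} holds with $\alpha=1$ for every completely log-concave (equivalently, strongly log-concave or Lorentzian) measure on $k$-element sets, since its down-up walk has spectral gap at least $1/k$ \cite[Theorem 1.1]{ALOV}.

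Fix $A_1,\dots,A_n\in\H_d$ of rank at most $r$, and write
$$F=\sum_{i\in S}A_i,\qquad \bar\sigma^2=\E\Big\|\sum_{i\in S}A_i^2\Big\|,\qquad \sigma_*^2=\sup_{|u|=|v|=1}\sum_{i=1}^n|u^*A_iv|^2,\qquad \ell=r+\log(nd).$$

\begin{corollary}\label{cor:sets}
If $S$ satisfies \eqref{eqn:deletion} with $\alpha\ge1$, then for every $\eps\in(0,1]$,
$$\E\|F-\E F\|\le\Big(1+\frac\pi2+\eps\Big)\sqrt\alpha\,\bar\sigma+C\eps^{-1}\alpha\,\sigma_*\,\ell\log d .$$
\end{corollary}

Completely log-concave measures, the main new example in \cite{GKS}, still satisfy \eqref{eqn:deletion} after conditioning on any set of elements being present. This is enough to reach the optimal constant.

\begin{theorem}\label{thm:lorentz}
If $S$ has a completely log-concave law on the $k$-element subsets of $[n]$, then for every $\eps\in(0,1]$,
$$\E\|F-\E F\|\le(2+\eps)\,\bar\sigma+C\eps^{-11}\sigma_*\,\ell^6 .$$
\end{theorem}

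If $S$ is the edge set of a graph on $d$ vertices with expected degrees at most $\Delta$, and $F=A$ is its adjacency matrix, then $\sigma_*\le\sqrt2$ and $\bar\sigma\le\sqrt\Delta+C\sqrt\alpha\log d$ (see Section \ref{sec:sets}). For bounded $\alpha$ and $\Delta\gg\log^4d$, Corollary \ref{cor:sets} therefore gives $(1+\pi/2+o(1))\sqrt{\alpha\Delta}$. For a random basis of any matroid on the edges, with any product weights, Theorem \ref{thm:lorentz} gives the Ramanujan bound
$$\E\|A-\E A\|\le(2+o(1))\sqrt\Delta\qquad\text{when }\Delta\gg\log^{12}d .$$
By the semicircle law, this is attained by a uniformly random graph with a given number of edges when also $\Delta\ll d$. We have not optimized the powers of the logarithms, and we obtain nothing for bounded degrees. We do not determine the best constant in Theorem \ref{thm:main}.

To prove Theorem \ref{thm:main} we apply the matrix Poincar\'e inequality to the resolvent of $F$. The L\"owner order matters here, because the resolvent must be controlled on every $H_j$. Poincar\'e inequalities for resolvents are familiar from Gaussian models \cite{HT05}, where they accompany integration by parts. Having no integration by parts, we use locality to turn the Poincar\'e inequality itself into a differential inequality. It is an analogue of the one-variable free Poincar\'e inequality (see \cite{LP}) tested on a resolvent. Section \ref{sec:scalar} collects the scalar estimates, Section \ref{sec:main} proves Theorem \ref{thm:main}, and Section \ref{sec:sets} deduces Corollary \ref{cor:sets}. Section \ref{sec:lorentz} proves Theorem \ref{thm:lorentz}. There we reveal $S$ in a random order, as in \cite{KS}, and run a barrier argument in the spirit of \cite{BSS}, moving the barrier along a random characteristic as in \cite{vSW}.

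\section{Scalar Estimates}\label{sec:scalar}

In this section and the next we absorb $\alpha$ into $Q$, so that $\alpha=1$. Summing \eqref{eqn:poincare} over real coordinates gives, for bounded vector valued $f$,
\begin{equation}\label{eqn:vector}
\E|f|^2\le|\E f|^2+\E\,\Gamma(f).
\end{equation}
For $f=M\xi$, with $M$ a matrix valued function and $\xi$ a fixed vector, this is the inequality of \cite{GKS}.

The first lemma is the argument of Aida and Stroock \cite{AS}, with bounded jumps in place of reversibility.

\begin{lemma}\label{lem:exp}
Let $f$ be bounded and real, with $\Gamma(f)\le b^2$ and all jumps at most $b$ in absolute value. Then $\E\, e^{\pm(f-\E f)/2b}\le2$.
\end{lemma}
\begin{proof}
Assume $\E f=0$ and let $\psi(\lambda)=\log\E e^{\lambda f}$. For $|\lambda|\le1/2b$, the mean value theorem gives
$$\Gamma(e^{\lambda f/2})\le\tfrac14\lambda^2e^{|\lambda|b}e^{\lambda f}\,\Gamma(f)\le\tfrac12\lambda^2b^2e^{\lambda f}.$$
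By \eqref{eqn:poincare}, $\psi(\lambda)\le2\psi(\lambda/2)+\lambda^2b^2$. Since $2^j\psi(2^{-j}\lambda)\to0$, iteration gives $\psi(\lambda)\le2\lambda^2b^2\le1/2$.
\end{proof}

We also need to treat many functions at once, when the gradient of each is small only as long as all of them are small.

\begin{lemma}\label{lem:joint}
Let $f_1,\dots,f_N$ be bounded real functions with $\P(f_i\le0)\ge1/2$ and all jumps at most $1/4$ in absolute value. Let $\rho>0$ and $\Psi=\rho\sum_ie^{f_i}$. Suppose that for some event $\BB$ and some $K\ge0$,
$$\Gamma(f_i)\le\tfrac1{16}(1+\Psi)(1+K\one_\BB)\qquad\text{for all }i.$$
Then $\omega:=\E\frac{\Psi}{1+\Psi}$ satisfies $\omega\le8\omega^2+24N\rho+K\,\P(\BB)$.
\end{lemma}
\begin{proof}
Let $V_i=\sqrt\rho\,e^{f_i/2}$, so that $|V|^2=\Psi$. Let $W=(V,\Psi)/(1+\Psi)\in\R^{N+1}$ be the inverse stereographic projection of $V$. Direct expansion gives
$$|W|^2=\frac{\Psi}{1+\Psi},\qquad |W(y)-W(x)|^2=\frac{|V(y)-V(x)|^2}{(1+\Psi(x))(1+\Psi(y))}.$$
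Along a jump, $|V_i(y)-V_i(x)|\le\frac12e^{1/8}V_i(x)|f_i(y)-f_i(x)|$ and $1+\Psi(y)\ge e^{-1/4}(1+\Psi(x))$. Therefore
$$\Gamma(W)\le\frac{e^{1/2}}4\cdot\frac{\sum_iV_i^2\,\Gamma(f_i)}{(1+\Psi)^2}\le\frac18\big(|W|^2+K\one_\BB\big).$$
For $i\le N$ we have $W_i\le\sqrt\rho$ on $\{f_i\le0\}$. Hence $\E W_i\le\sqrt\rho+(\E W_i^2/2)^{1/2}$, and so $(\E W_i)^2\le3\rho+\frac34\E W_i^2$. The last coordinate of $W$ has mean $\omega$. Now \eqref{eqn:vector} reads
$$\omega\le3N\rho+\tfrac34\omega+\omega^2+\tfrac18\omega+\tfrac18K\,\P(\BB),$$
which is the claim.
\end{proof}

Finally, let $P_j$ be the orthogonal projection onto $H_j$, and for $M\in\H_d$ put
$$[M]:=\max_{j\le n}\|P_jMP_j\|.$$
Let $\NN$ be the union of minimal $1/4$-nets of the unit spheres of the $H_j$. The usual volume and approximation arguments give
\begin{equation}\label{eqn:net}
|\NN|\le n\,81^r,\qquad [M]\le2\max_{\xi\in\NN}|\xi^*M\xi| .
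\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Assume $\E F=0$. Summing the bound on $\Gamma(u^*Fv)$ over $u$ in an orthonormal basis, using \eqref{eqn:vector}, and applying Lemma \ref{lem:exp} to the entries of $F$, we obtain the crude estimates
\begin{equation}\label{eqn:crude}
\Gamma(F)\preceq d\tau^2I,\qquad \E F^2\preceq d\tau^2I,\qquad \E\|F\|^8\le\E\|F\|_{HS}^8\le C(d\tau)^8 .
\end{equation}

Let $T=C_0t$ for a large universal constant $C_0$, and put $\kappa=T+r+\log n$ and $\beta_0=\tau T\kappa\le C_0^2\beta$. We may assume that the event $\BB=\{\|\Gamma(F)\|>\sigma^2\}$ has probability at most $e^{-3T}$. By \eqref{eqn:crude}, this remains true if we replace $\sigma$ by $\max\{\min\{\sigma,\sqrt d\,\tau\},10^4\beta_0\}$. We do so, which only affects the constant $C$ in \eqref{eqn:main}. Set
$$\theta=\sqrt{\beta_0/\sigma},\qquad \delta=\frac{1000\,\tau\kappa}{\theta}=\frac{1000\,\theta\sigma}{T},\qquad \eta=\frac\tau\delta=\frac{\theta}{1000\,\kappa}.$$
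Then $100\le1/\theta\le100d$ and $d\le e^{T/C_0}$. We take $C_0$ so large that $T\ge10^4$, and that each of the finitely many fixed polynomials in $d$, $T$ and $1/\theta$ occurring below is at most $e^{T/2}$.

For $E\in\R$ define
$$G_E=(E+i\delta-F)^{-1},\qquad h(E)=\|\E\, G_E^*G_E\|,\qquad \Lambda_E=[G_E^*G_E].$$
We omit $E$ when it is fixed. By the spectral theorem, $\|G_E\|\le1/\delta$, and $\log|G_E\xi|^2$ is $1/\delta$-Lipschitz in $E$ for every $\xi\neq0$.

\begin{lemma}\label{lem:grad}
For every unit vector $\xi$, the jumps of $\log|G\xi|^2$ are at most $3\eta$ in absolute value, and
$$\Gamma(G\xi)\le(1+\eta)^2\Lambda\,\|\Gamma(F)\|\,|G\xi|^2,\qquad \Gamma(\log|G\xi|^2)\le100\eta^2\big(1+\Lambda\|\Gamma(F)\|\big).$$
\end{lemma}
\begin{proof}
Let $D=F(y)-F(x)$ be a jump. The resolvent identity is $G(y)-G(x)=G(y)DG(x)=G(x)DG(y)$. Since the range of $D$ lies in some $H_j$, every vector $v$ satisfies
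\begin{equation}\label{eqn:local}
|G(x)Dv|\le\sqrt{\Lambda(x)}\,|Dv|,\qquad |G(y)Dv|\le(1+\eta)\sqrt{\Lambda(x)}\,|Dv| .
\end{equation}
Put $g=G(x)\xi$ and $\zeta=G(y)\xi-g=G(y)Dg$. Integrating \eqref{eqn:local} with $v=g$ gives the bound on $\Gamma(G\xi)$, and $|\zeta|\le\eta|g|$ gives the bound on the jumps. Since $\zeta=G(x)Dg+G(x)D\zeta$,
$$\Big|\log\frac{|g+\zeta|^2}{|g|^2}\Big|\le2\cdot\frac{2|g^*\zeta|+|\zeta|^2}{|g|^2}\le\frac{4\,|g^*G(x)Dg|}{|g|^2}+\frac{6\eta|\zeta|}{|g|}.$$
The vectors $g$ and $G(x)^*g$ do not depend on $y$, so the hypothesis on $\Gamma(u^*Fv)$ applies to the first term. We get $\Gamma(\log|G\xi|^2)^{1/2}\le4\eta+6\eta\,\Gamma(G\xi)^{1/2}/|g|$, and the last claim follows.
\end{proof}

The next proposition says that the resolvent is typically no larger on the subspaces $H_j$ than its mean allows.

\begin{proposition}\label{prop:avg}
Suppose $\sigma^2h\le1/2$ on $[E_*,\infty)$. Then for each $E\ge E_*$, with probability at least $1-e^{-2T}$,
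\begin{equation}\label{eqn:good}
\Lambda_E\le e^{5\theta}h(E)\qquad\text{and}\qquad\|\Gamma(F)\|\le\sigma^2 .
\end{equation}
\end{proposition}
\begin{proof}
For $\xi\in\NN$ let $m_\xi$ be the smallest median of $|G_E\xi|^2$. By Markov's inequality, $m_\xi\le2h\le\sigma^{-2}$. We apply Lemma \ref{lem:joint} to the $N=2|\NN|\le e^{5\kappa}$ functions
$$\pm p\log\big(|G_E\xi|^2/m_\xi\big),\qquad\text{with } p=8\kappa/\theta\text{ and }\rho=e^{-8\kappa}.$$
The definition of $\Psi$ gives $|G\xi|^2\le e^\theta m_\xi\Psi^{1/p}$, so $\sigma^2\Lambda\le3(1+\Psi)$ by \eqref{eqn:net}. Also $\|\Gamma(F)\|\le\sigma^2(1+d\one_\BB)$, by \eqref{eqn:crude} and $\tau\le\sigma$. By Lemma \ref{lem:grad}, our functions have jumps at most $3p\eta$ and satisfy $\Gamma\le(20p\eta)^2(1+\Psi)(1+d\one_\BB)$. As $p\eta=0.008$, Lemma \ref{lem:joint} applies with $K=d$, and
$$\omega(E)\le8\,\omega(E)^2+25d\,e^{-3T}\qquad\text{for all }E\ge E_* .$$
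In particular $\omega(E)\neq1/16$. The function $\omega$ is continuous, because $\log|G_E\xi|^2$ and hence $\log m_\xi$ are Lipschitz in $E$. Since $F$ is bounded, $\Psi\to N\rho\le e^{-3T}$ uniformly as $E\to\infty$. Hence $\omega<1/16$ on $[E_*,\infty)$, and therefore $\omega\le50d\,e^{-3T}$ there. It follows that
$$\P(\Psi\ge1)+\P(\BB)\le2\omega+e^{-3T}\le e^{-2T}.$$

On $\{\Psi<1\}$ each $|G\xi|^2$, $\xi\in\NN$, lies within a factor $e^{\theta}$ of $m_\xi$. Let $M=\E[G^*G\mid\Psi<1]$, so that $\|M\|\le h/\P(\Psi<1)\le e^\theta h$. On the same event, $|\xi^*(G^*G-M)\xi|\le(e^{2\theta}-1)\|M\|$ for all $\xi\in\NN$. By \eqref{eqn:net}, $\Lambda\le(2e^{2\theta}-1)\|M\|\le e^{5\theta}h$.
\end{proof}

We now close the Poincar\'e inequality. Put
$$s=e^{4\theta}\sigma,\qquad E_1=\Big(1+\frac\pi2\Big)s,\qquad \gamma(E)=\int_E^\infty h(E')\,dE' .$$

\begin{proposition}\label{prop:ode}
For all $E\ge E_1$ we have $s^2h(E)\le1/2$ and $s\gamma(E)\le1/2$.
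\end{proposition}
\begin{proof}
Since $F$ is bounded and centered, $h(E)=E^{-2}+O(E^{-4})$ as $E\to\infty$. Thus $\gamma$ is finite and strictly decreasing, and $E-1/\gamma(E)\to0$. As $G$ is normal, Cauchy--Schwarz gives $\|\E G^2\|\le h$. Integrating $\partial_EG=-G^2$ yields $\|\E G_E\|\le\gamma(E)$.

We claim that on any half-line $[E_*,\infty)$ on which $s^2h\le1/2$,
\begin{equation}\label{eqn:closed}
h\le\gamma^2+s^2h^2 .
\end{equation}
Fix a unit vector $\xi$. By Lemma \ref{lem:grad}, the event \eqref{eqn:good} contributes at most $e^{6\theta}\sigma^2h^2$ to $\E\,\Gamma(G\xi)$. On its complement we use $\Gamma(G\xi)\le2d\tau^2\|G\|^4$. Write $z=E+i\delta$. The identity $zG=I+FG$ gives $|z|\,\|G\|\le1+\|F\|/\tau$. Jensen's inequality and \eqref{eqn:crude} give $h\ge(|z|^2+d\tau^2)^{-1}\ge(2d|z|^2)^{-1}$. Hence $\|G\|^2\le2dh\,(1+\|F\|/\tau)^2$. By Cauchy--Schwarz, \eqref{eqn:crude} and Proposition \ref{prop:avg}, the complement contributes at most $Cd^7e^{-T}\tau^2h^2\le\theta\sigma^2h^2$. Altogether $\E\,\Gamma(G\xi)\le s^2h^2$. Applying \eqref{eqn:vector} to $G\xi$ and maximizing over $\xi$ proves \eqref{eqn:closed}.

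Rescale so that $s=1$, and let $E_0=\inf\{E:\gamma(E)<1/2\}$. Then $h<1/2$ on $(E_0,\infty)$. Otherwise, at the largest $E>E_0$ with $h(E)=1/2$, \eqref{eqn:closed} would give $\gamma(E)\ge1/2$. It remains to show that $E_0\le1+\pi/2$, and we may assume $E_0$ is finite. On $(E_0,\infty)$, \eqref{eqn:closed} and $h<1/2$ force
$$h\le\tfrac12\big(1-\sqrt{1-4\gamma^2}\big).$$
Regard $E$ as a function of $\gamma\in(0,1/2)$. Then
$$\frac{d}{d\gamma}\Big(E-\frac1\gamma\Big)=\frac1{\gamma^2}-\frac1h\le\frac{1-\sqrt{1-4\gamma^2}}{2\gamma^2}.$$
Integrating and substituting $2\gamma=\sin\psi$, we get
$$E_0-2\le\int_0^{\pi/2}\frac{\cos\psi}{1+\cos\psi}\,d\psi=\frac\pi2-1 ,$$
as required.
\end{proof}

It remains to exclude individual outlying eigenvalues. Let $E_2=E_1+(2T+1)\delta$. For $\lambda\in\R$, let $\bar\lambda$ be the point of $[E_1+\delta,E_2]$ nearest to $\lambda$, and put
$$\phi(\lambda)=e^{(\bar\lambda-E_2)/2\delta}\in[e^{-T},1],\qquad \Phi=\phi(F),\qquad \bar\Lambda=\sup_{E\in[E_1,E_2]}\Lambda_E\le\delta^{-2}.$$
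We will apply \eqref{eqn:vector} to $\Phi$ in the Hilbert--Schmidt norm, and begin with the Dirichlet form.

Suppose $\lambda>\lambda'$ and $\phi(\lambda)\ne\phi(\lambda')$. Then $a=\bar\lambda-\lambda'$ lies between $\bar\lambda-\bar\lambda'$ and $\lambda-\lambda'$, so
\begin{equation}\label{eqn:divided}
0\le\frac{\phi(\lambda)-\phi(\lambda')}{\lambda-\lambda'}\le\phi(\lambda)\,\frac{1-e^{-a/2\delta}}{a}\le\frac{\phi(\lambda)}{\max\{a,2\delta\}}\le\frac{\phi(\lambda)}{|(\bar\lambda-\delta)+i\delta-\lambda'|}.
\end{equation}
Let $D=F(y)-F(x)$ be a jump. Let $(u_j)$ and $(v_k)$ be orthonormal eigenbases of $F(x)$ and $F(y)$, with eigenvalues $\lambda_j$ and $\lambda'_k$. Since $v_k^*Du_j=(\lambda_k'-\lambda_j)v_k^*u_j$,
$$X^2:=\|\Phi(y)-\Phi(x)\|_{HS}^2=\sum_{\lambda_j\ne\lambda_k'}\Big(\frac{\phi(\lambda_j)-\phi(\lambda_k')}{\lambda_j-\lambda_k'}\Big)^2|v_k^*Du_j|^2 .$$
Split the sum according to which eigenvalue is larger, and use \eqref{eqn:divided} and then \eqref{eqn:local}:
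\begin{align*}
X^2&\le\sum_j\phi(\lambda_j)^2\,|G_{\bar\lambda_j-\delta}(y)Du_j|^2+\sum_k\phi(\lambda_k')^2\,|G_{\bar\lambda_k'-\delta}(x)Dv_k|^2\\
&\le\bar\Lambda(x)\Big((1+\eta)^2\|D\Phi(x)\|_{HS}^2+\|D\Phi(y)\|_{HS}^2\Big).
\end{align*}
Now $\|D\Phi(y)\|_{HS}\le\|D\Phi(x)\|_{HS}+\tau X$, so $X\le(1+\eta)\sqrt{2\bar\Lambda(x)}\,\|D\Phi(x)\|_{HS}+\eta X$. Solving for $X$ and integrating over $y$ gives
\begin{equation}\label{eqn:trace}
\tr\Gamma(\Phi)\le2e^\theta\,\bar\Lambda\,\|\Gamma(F)\|\,\|\Phi\|_{HS}^2 .
\end{equation}
Apply Propositions \ref{prop:avg} and \ref{prop:ode} on a grid of mesh $\theta\delta$ in $[E_1,E_2]$, and use the Lipschitz property in $E$. Outside an event of probability $4T\theta^{-1}e^{-2T}$ we obtain
$$\bar\Lambda\,\|\Gamma(F)\|\le e^{6\theta}\sigma^2/(2s^2)=e^{-2\theta}/2 .$$
The right side of \eqref{eqn:trace} is always at most $d^2$. Hence
\begin{equation}\label{eqn:energy}
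\E\tr\Gamma(\Phi)\le e^{-\theta}\,\E\|\Phi\|_{HS}^2+4d^2T\theta^{-1}e^{-2T}.
\end{equation}

To bound the mean of $\Phi$, let $\Pi$ be the spectral projection of $F$ onto $[E_1,\infty)$. For $\lambda\ge E_1$ we have $\int_{E_1}^\infty|E+i\delta-\lambda|^{-2}dE\ge1/\delta$. Therefore
$$\|\E\Pi\|\le\delta\gamma(E_1)\le\delta/2s\le\theta/20 .$$
Since $\Phi=e^{-T}(I-\Pi)+\Pi\Phi$, Cauchy--Schwarz gives
\begin{equation}\label{eqn:mean}
\|\E\Phi\|_{HS}^2\le2de^{-2T}+2\|\E\Pi\|\,\E\|\Phi\|_{HS}^2\le2de^{-2T}+\tfrac\theta{10}\,\E\|\Phi\|_{HS}^2 .
\end{equation}
Combining \eqref{eqn:vector}, \eqref{eqn:energy} and \eqref{eqn:mean}, and using $1-e^{-\theta}-\theta/10\ge\theta/2$, we conclude that
$$\P(\lambda_{\max}(F)\ge E_2)\le\E\|\Phi\|_{HS}^2\le\frac2\theta\Big(2d+\frac{4d^2T}{\theta}\Big)e^{-2T}\le\frac12e^{-T}.$$
The same holds for $-F$. Moreover $E_2\le(1+\pi/2)\sigma+C\theta\sigma$ and $\theta\sigma=\sqrt{\sigma\beta_0}$, which proves the tail bound. Finally, \eqref{eqn:crude} gives $\E\|F\|\le E_2+Cd\tau e^{-T/2}\le E_2+C\tau$. \qed

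\section{Proof of Corollary \ref{cor:sets}}\label{sec:sets}

Take $\Omega=2^{[n]}$ and $Q(S,S\setminus i)=2$ for $i\in S$. Then \eqref{eqn:deletion} is \eqref{eqn:poincare}, and $\Gamma(F)=\sum_{i\in S}A_i^2$. The function $F$ is $(n,r)$-local with $H_i$ the range of $A_i$. Since $\|A_i\|\le\sigma_*$, we may take $\tau=\sqrt\alpha\,\sigma_*$.

Let $f=\|\Gamma(F)\|^{1/2}$. If $f(S)=0$, all jumps of $f$ from $S$ vanish. Otherwise let $u$ be a top unit eigenvector of $\Gamma(F)(S)$. For $i\in S$,
$$0\le f(S)-f(S\setminus i)\le\frac{|A_iu|^2}{f(S)}\le\sigma_*\frac{|A_iu|}{f(S)} ,$$
and $\sum_{i\in S}|A_iu|^2=f(S)^2$. So Lemma \ref{lem:exp} applies to $f$ with $b=\tau$. As $\E f\le\bar\sigma$, the hypothesis of Theorem \ref{thm:main} holds with $t=\log d$ and $\sigma=\sqrt\alpha\,(\bar\sigma+C\tau\log d)$. Here $\beta=\tau\ell\log d$, and the corollary follows from the AM--GM inequality. \qed

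\medskip
For graphs, $A_{ij}=e_ie_j^*+e_je_i^*$. Then $\sum_{i<j}|u^*A_{ij}v|^2\le2$ for unit vectors $u,v$, and $\sum_{ij\in S}A_{ij}^2$ is the diagonal matrix of degrees. Lemma \ref{lem:exp} applies to the square root of each degree with $b=\sqrt\alpha$. A union bound gives $\bar\sigma\le\sqrt\Delta+C\sqrt\alpha\log d$, as claimed in the introduction.

\section{Proof of Theorem \ref{thm:lorentz}}\label{sec:lorentz}

The theorem follows from a martingale inequality in which the conditional covariances may depend on the past. We keep the notation $[\,\cdot\,]$ of Section \ref{sec:scalar}, for $n$ fixed subspaces of dimension at most $r$, and write $\E_{t-1}$ for expectation given the past.

\begin{proposition}\label{prop:mart}
Let $X_1,\dots,X_k$ be $\H_d$-valued martingale differences on a finite probability space, and let $a_t,b_t\ge0$ be predictable. Suppose $\|X_t\|\le\tau$, $a_t\le\tau^2$ and $\sum_tb_t\le\tau^2$, and that for all $M\succeq0$ and all unit vectors $u,v$,
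\begin{equation}\label{eqn:cov}
\|\E_{t-1}X_tMX_t\|\le a_t[M],\qquad \E_{t-1}|u^*X_tv|^2\le b_t .
\end{equation}
If $\eps\in(0,1]$, $\kappa\ge r+\log(nd)$ and $\sigma\ge C\eps^{-11}\kappa^5\tau$, then
$$\P\Big(\Big\|\sum_tX_t\Big\|>(2+2\eps)\sigma\ \text{ and }\ \sum_ta_t\le\sigma^2\Big)\le e^{-\kappa}.$$
\end{proposition}
\begin{proof}
Rescale so that $\sigma=1$. By a predictable stopping, we may assume that $s_t:=a_1+\dots+a_t\le1$ for all $t$. Put $L=8\kappa/\eps^2$. The hypothesis on $\sigma$ makes $L^5\tau/\eps$ smaller than any prescribed universal constant.

Set $Y_0=(1+\eps)I$ and $G_t=Y_t^{-1}$. Call time $t$ \emph{safe} if
$$[G_t]\le1,\qquad [G_t^2]\le\frac1{1+\eps-s_t},\qquad \|G_t\|\le L .$$
As long as all earlier times are safe, define
$$Y_t=Y_{t-1}-X_t+K_t,\qquad K_t=\E_{t-1}[X_tG_{t-1}X_t]+\eps a_tI,$$
and freeze the process at the first unsafe time. We have $0\preceq K_t\preceq(1+\eps)a_tI$. The increments of $Y$ have norm at most $2\tau<1/L$, so $Y_t\succ0$ throughout. If every time is safe, then
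$$\sum_tX_t=Y_0-Y_k+\sum_tK_t\preceq(2+2\eps)I .$$
It thus suffices to show that every time is safe with probability at least $1-e^{-\kappa}/2$, and to apply the same result to $-X_t$.

Consider a step before the freezing, and write $G=G_{t-1}$ and $D=X_t-K_t$. Then $\|D\|\le2\tau$, $\|\E_{t-1}D^2\|\le2a_t$, and
$$G_t=G+GDG+GDGDG+\cdots .$$
In the expansions of $G_t$ and $G_t^2$, a term with $j\ge3$ factors $D$ has conditional expectation of norm at most $2a_tL^{j+2}(2\tau)^{j-2}$. This follows from Cauchy--Schwarz applied to the two outermost factors $D$. In a term with two factors, replacing $D$ by $X_t$ changes the conditional expectation by $O(L^4a_t^2)$. By the choice of $K_t$, we obtain, with errors measured in operator norm,
\begin{align}
\E_{t-1}G_t&=G-\eps a_tG^2+O(L^5\tau a_t),\label{eqn:drift1}\\
\E_{t-1}G_t^2&=G^2-2\eps a_tG^3+G\,\E_{t-1}[X_tG^2X_t]\,G+O(L^5\tau a_t).\label{eqn:drift2}
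\end{align}
The martingale differences $Z_t=G_t-\E_{t-1}G_t$ and $Z_t'=G_t^2-\E_{t-1}G_t^2$ have norm $O(L^3\tau)$. By the same expansions,
$$Z_t=GX_tG+R_t,\qquad Z_t'=G^2X_tG+GX_tG^2+R_t',$$
where $R_t$ and $R_t'$ collect the centered terms with at least two factors $D$. Both $\|\E_{t-1}R_t^2\|$ and $\|\E_{t-1}R_t'^2\|$ are $O(L^8\tau^2a_t)$. Let $N_t$ and $N_t'$ be the partial sums of $Z_t$ and $Z_t'$.

For a fixed unit vector $\xi$, \eqref{eqn:cov} shows that the scalar martingales $\xi^*N_t\xi$ and $\xi^*N_t'\xi$ have total conditional variance at most $CL^8\sum_t(b_t+\tau^2a_t)\le CL^8\tau^2$. By Freedman's inequality, each stays below $CL^4\tau\kappa$ in absolute value with probability at least $1-2e^{-9\kappa}$. Since $|\NN|\le e^{5\kappa}$ and $\kappa\le L$, \eqref{eqn:net} shows that with probability at least $1-4e^{-4\kappa}$,
\begin{equation}\label{eqn:fluct}
[N_t]+[N_t']\le CL^5\tau\qquad\text{for all }t .
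\end{equation}

Next we use the following fact \cite[Sections 2 and 3]{Tro11}. If $\|Z_t\|\le1$ and $0<\lambda\le1$, then $\tr\exp(\lambda N_t-\lambda^2\sum_{j\le t}\E_{j-1}Z_j^2)$ is a supermartingale starting at $d$. By \eqref{eqn:cov} and $[G^2]\le1/\eps$,
$$\E_{t-1}Z_t^2\preceq\frac{2a_t}{\eps}\,G^2+CL^8\tau^2a_tI .$$
Take $\lambda=\eps^2/2$. By the maximal inequality, with probability at least $1-de^{-3\kappa}\ge1-e^{-2\kappa}$, for all $t$ up to the freezing time,
\begin{equation}\label{eqn:matfluct}
N_t\preceq\eps\sum_{j\le t}a_jG_{j-1}^2+\Big(\frac{6\kappa}{\eps^2}+CL^8\tau^2\Big)I .
\end{equation}

Suppose that \eqref{eqn:fluct} and \eqref{eqn:matfluct} hold and that all times before $t$ are safe. Summing \eqref{eqn:drift1} gives
$$G_t=G_0+N_t-\eps\sum_{j\le t}a_jG_{j-1}^2+O(L^5\tau).$$
By \eqref{eqn:fluct}, $[G_t]\le(1+\eps)^{-1}+CL^5\tau\le1$. By \eqref{eqn:matfluct}, $\|G_t\|\le2+6\kappa/\eps^2\le L$. Summing \eqref{eqn:drift2} and using \eqref{eqn:cov} gives
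\begin{align*}
[G_t^2]&\le\frac1{(1+\eps)^2}+\sum_{j\le t}\frac{a_j}{(1+\eps-s_{j-1})^2}+CL^5\tau\\
&\le\frac1{1+\eps-s_t}-\frac{\eps}{(1+\eps)^2}+CL^5\tau\le\frac1{1+\eps-s_t},
\end{align*}
where we bounded the sum by $\int_0^{s_t}(1+\eps-s)^{-2}ds$. So $t$ is safe. Time $0$ is safe, and $4e^{-4\kappa}+e^{-2\kappa}\le e^{-\kappa}/2$, so induction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lorentz}]
We may assume $n\ge2$ and $\sigma_*>0$. Let $H_i$ be the range of $A_i$. List the elements of $S$ in a uniformly random order $i_1,\dots,i_k$, and let $S_t=\{i_1,\dots,i_t\}$. Let $X_t$ be the increments of the Doob martingale of $F$, so that $\sum_tX_t=F-\E F$.

Condition on the first $t-1$ elements and put $m=k-t+1$. The set $S\setminus S_{t-1}$ has a completely log-concave law on $m$-element sets, because this class is closed under differentiation of the generating polynomial. So it satisfies \eqref{eqn:deletion} with $\alpha=1$. Let $p_i$ be its marginals, discarding those which vanish, and let $\mathsf K$ be the covariance matrix of its indicator vector. Linear functions in \eqref{eqn:deletion} give $\mathsf K\preceq\mathsf P:=\mathrm{diag}(p)$.

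The next element is $i$ with probability $p_i/m$. Revealing it changes the conditional mean of $\sum_{j\in S}c_j$ by $(\mathsf Kc)_i/p_i$. The mean square of this change is
$$\frac1m\,c^*\mathsf K\mathsf P^{-1}\mathsf Kc\le\frac1m\sum_ip_i|c_i|^2 .$$
Apply this to the coordinates of $M^{1/2}Fv$ and to $u^*Fv$, and note that $A_iMA_i\preceq[M]A_i^2$. We obtain \eqref{eqn:cov} with
$$a_t=\frac1m\Big\|\sum_ip_iA_i^2\Big\|\le\sigma_*^2,\qquad b_t=\frac{\sigma_*^2}{m}.$$
Here $\sum_tb_t\le\sigma_*^2(1+\log n)\le\sigma_*^2\ell$.

Lemma \ref{lem:exp} applies to $u^*Fu$ under the conditional law, with $b=\sigma_*$. Jensen's inequality on the event $\{i\in S\}$ then gives $\|X_t\|\le2\sigma_*\log(2/p_{i_t})$. Let $\tilde X_t$ be $X_t\one\{p_{i_t}\ge n^{-2}\}$ minus its conditional mean. Then $\tilde X_t$ still satisfies \eqref{eqn:cov}, and $\|\tilde X_t\|\le\tau:=8\sigma_*\ell$. Moreover
$$\sum_t\E\|X_t-\tilde X_t\|\le\sum_{m\le k}\frac{4\sigma_*\log(2n^2)}{mn}\le C\sigma_* .$$

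Let $\Sigma^2=\sum_ta_t\le n\sigma_*^2$. Apply Proposition \ref{prop:mart} to $\tilde X_t$ with $\kappa=4\ell$, for each of the values $\sigma=C\eps^{-11}\kappa^5\tau+j\sigma_*$, $0\le j\le n$. Outside an event of probability $(n+1)e^{-4\ell}$,
$$\Big\|\sum_t\tilde X_t\Big\|\le(2+2\eps)\Sigma+C\eps^{-11}\ell^6\sigma_* .$$
On that event the left side is at most $n\tau$. Consequently
\begin{equation}\label{eqn:almost}
\E\|F-\E F\|\le(2+2\eps)(\E\Sigma^2)^{1/2}+C\eps^{-11}\ell^6\sigma_* .
\end{equation}

Finally, $\E a_t\le\frac1m\E\|\sum_{i\in S\setminus S_{t-1}}A_i^2\|$ by Jensen's inequality. Given $S$, the set $S\setminus S_{t-1}$ is a uniformly random $m$-element subset of $S$. The expectation of a convex function of the sum only increases if we sample with replacement instead \cite{GN}. For independent matrices $0\preceq B_j\preceq R\,I$, the matrix Chernoff inequality \cite[Theorem 5.1.1]{Tro15} states that
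$$\E\Big\|\sum_jB_j\Big\|\le\frac{e^\eps-1}{\eps}\Big\|\sum_j\E B_j\Big\|+\frac{R\log d}{\eps}.$$
Hence $\E a_t\le(1+\eps)\bar\sigma^2/k+\sigma_*^2\log d/(\eps m)$, and $\E\Sigma^2\le(1+\eps)\bar\sigma^2+\sigma_*^2\ell^2/\eps$. Substituting into \eqref{eqn:almost} and replacing $\eps$ by $\eps/4$ proves the theorem.
\end{proof}

\end{document}
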